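# Minima Selection with Rough Losses: The Critical Exponents 5/2 and 7/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the minimizers of a smooth loss form a compact manifold $\mathcal M$, noisy gradient descent with a small stepsize selects a probability measure on $\mathcal M$. This measure depends on the loss only through its Hessian along $\mathcal M$. We ask how smooth the loss must be for this to hold, and find that the answer depends on the noise. Two derivatives suffice for isotropic noise. The critical number of derivatives is $7/3$ for anisotropic noise that commutes with the Hessian, and $5/2$ for all other noise. Above the critical exponent, all losses with a given smooth Hessian field select the same measure. At the critical exponent, an arbitrarily small perturbation that preserves the Hessian field destroys convergence of the stationary measures, both for the diffusion and for SGD itself. Above $5/2$ we also allow a rough Hessian field and obtain the optimal Wasserstein rate. No WKB ansatz is assumed.

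## 1 Introduction

The implicit bias of stochastic gradient descent (SGD) is usually explained by curvature: the noise probes the Hessian at each minimizer and favors some minimizers accordingly. A standard model for this effect is the diffusion

$$dX_t=-\nabla f(X_t)\,dt+\sqrt{2\varepsilon D(X_t)}\,dB_t, \tag{1}$$

with stepsize $\varepsilon$ and stationary measure $\mu_f^\varepsilon$. Suppose that $\arg\min f$ is a compact manifold $\mathcal M$. For $f\in C^4$ and under a WKB ansatz, X. Li, Shen, Hsieh, and He (henceforth LSHH) show that $\mu_f^\varepsilon$ converges to

$$d\mu_0\propto c_0\,\det(\partial_r^2V)^{-1/2}\,d\mathcal M. \tag{2}$$

Here $\partial_r^2V$ is the normal Hessian of the quasi-potential, and $c_0$ solves an elliptic equation on $\mathcal M$.

The two explicit factors in (2) make sense for a $C^2$ loss, and for Langevin noise they are the whole answer. The equation for $c_0$, however, is obtained by differentiating twice more. This raises a question: *how many derivatives does the loss need before its Hessian decides which minima are selected?*

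The answer depends on the position of $D$ relative to $\nabla^2f$ along $\mathcal M$:

- if $D$ is isotropic, $C^2$ is enough;
- if $D$ is anisotropic and commutes with $\nabla^2f$, then $C^{2,\gamma}$ is enough exactly when $\gamma>1/3$;
- otherwise, $C^{2,\gamma}$ is enough exactly when $\gamma>1/2$.

The paper makes three contributions.

1. For any elliptic noise and $1/2<\gamma<1$, we prove that $C^{2,\gamma}$ losses select a measure at the rate $\varepsilon^{\gamma-1/2}$, and that this rate is optimal.
2. When the Hessian is smooth along $\mathcal M$, we lower the requirement to $\gamma>1/3$ for commuting noise and to $C^2$ for isotropic noise.
3. We show that both positive exponents fail at the endpoint, near *every* smooth loss in the corresponding regime. These counterexamples also hold for discrete SGD.

### 1.1 Related work

**Limits on a manifold of minimizers.** Hwang (1980) treats Gibbs measures, and LSHH treat general noise under their ansatz. Katzenberger (1991) derives the limiting motion on $\mathcal M$ by applying Itô's formula to the limit map of the flow, which must be $C^2$. Z. Li, Wang, and Arora (2022) compute this motion for SGD, assuming a $C^3$ loss, and Shalova, Schlichting, and Peletier (2024) extend the analysis to other noise injections. Larsson (2026) studies singular zero sets of analytic losses with isotropic noise. For anisotropic noise, we know of no earlier convergence theorem below three derivatives and of no necessary smoothness condition.

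**Distributional drifts.** For a $C^{2,\gamma}$ loss, the formal drift on $\mathcal M$ has regularity $\gamma-1$. SDEs with such drifts are well posed above regularity $-1/2$ (Flandoli, Issoglio, and Russo 2017), and below it the drift alone need not determine the law (Kremp and Perkowski 2023). We borrow Zvonkin's change of variables from this theory. Our counterexamples have a different origin, since their formal drift on $\mathcal M$ is smooth.

**Ratchets and non-convergence.** Ryabov et al. (2016) show, by formal expansion and numerics, that a periodic channel with two temperatures transports a particle. Our perturbations are microscopic ratchets of this kind. Van Enter and Ruszel (2007) and Coronel and Rivera-Letelier (2015) superpose widely separated scales to obtain Gibbs measures with no zero-temperature limit. We use the same device, but for nondegenerate losses whose Gibbs measures converge.

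## 2 Geometric Setup and Noise Regimes

This section fixes the class of losses and the measure that smooth theory predicts.

### 2.1 Losses with a Manifold of Minimizers

Let $\mathcal M\subset\mathbb R^d$ be a smooth, compact, connected manifold without boundary, of dimension $0<n<d$. Write $\varrho(x)=\operatorname{dist}(x,\mathcal M)$. Let $\pi$ be the nearest-point projection on a tube around $\mathcal M$, and let $\Pi$ be the orthogonal projection onto the normal space.

**Assumption 2.1** (Admissible loss). *The loss is $C^2$. There are $K\ge1$ and a bounded open set $\mathcal O$, with closure disjoint from $\mathcal M$, such that:*

1. *$f=0$ on $\mathcal M$, $f\ge\varrho^2/K$, and $|\nabla^2f|\le K$;*
2. *$|\nabla f|\ge\varrho/K$ outside $\mathcal O$;*
3. *$f$ is $C^\infty$ in $\mathcal O$, and $\nabla^2f$ has a negative eigenvalue at each critical point in $\mathcal O$.*

**Assumption 2.2** (Noise). *$D$ is smooth, uniformly positive definite, and bounded together with its derivatives.*

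Both assumptions are in force throughout. They give a unique stationary measure for small $\varepsilon$ (Lemma A.1). We write $f\in C^{2,\gamma}$ if the Hölder seminorm $[\nabla^2f]_\gamma$ is finite. A *smooth loss* is a $C^\infty$ loss with bounded third derivatives.

*Remark 2.1.* LSHH allow no critical points outside $\mathcal M$. We allow strict saddles because some further critical point must exist. Otherwise the gradient flow would make the closed manifold $\mathcal M$ a deformation retract of $\mathbb R^d$. This obstruction is known for Polyak–Łojasiewicz functions (Ben Nejma 2025).

### 2.2 The Predicted Measure and Three Kinds of Noise

The *Hessian field* of $f$ is $H=\nabla^2f|_{\mathcal M}$. Let $\Sigma=\Pi\Sigma\Pi$ solve

$$H\Sigma+\Sigma H=2\Pi D\Pi,$$

and let $S$ be its inverse on the normal space. Thus $S$ solves the Riccati equation that LSHH obtain for $\partial_r^2V$. For smooth $H$, define an elliptic operator on $\mathcal M$ by

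$$\mathcal G_H\varphi=D:\nabla^2(\varphi\circ\pi)-\tfrac12\operatorname{Tr}\big(\Sigma\,\partial_{\nabla_{\mathcal M}\varphi}H\big). \tag{3}$$

This is the generator of Katzenberger's limit. Its unique invariant probability measure $\mu_H$ has a smooth positive density.

**Definition 2.1** (Noise regimes). The noise is:

- *isotropic* if $D$ is a scalar matrix at every point of $\mathcal M$;
- *aligned* if it is not isotropic and $DH=HD$ on $\mathcal M$, in which case we set $\gamma_*=1/3$ and $\Omega=\{x\in\mathcal M:D(x)\text{ is not scalar}\}$;
- *misaligned* otherwise, in which case we set $\gamma_*=1/2$ and $\Omega=\{x\in\mathcal M:DH\ne HD\}$.

## 3 The Critical Smoothness for Minima Selection

We first state the convergence results and then show that they are sharp. Proofs are in Appendix B. We write $\mathcal W_1$ for the Wasserstein distance.

### 3.1 Selection Above 5/2 Derivatives

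**Theorem 3.1** (Arbitrary noise). *Let $f\in C^{2,\gamma}$ with $1/2<\gamma<1$. There is a probability measure $\mu_H$ on $\mathcal M$, determined by $H$ and $D|_{\mathcal M}$, such that*

$$\mathcal W_1(\mu_f^\varepsilon,\mu_H)\le C\varepsilon^{\gamma-1/2}\qquad\text{for }\varepsilon\le1/C.$$

*The constant depends on $f$ only through $K$, $f|_{\mathcal O}$ and $[\nabla^2f]_\gamma$. For smooth $H$, the limit is the invariant measure of (3).*

Here $H$ may be nowhere differentiable. Whenever (2) is valid, it describes this same measure.

### 3.2 Selection Under Structured Noise

**Theorem 3.2** (Aligned and isotropic noise). *Suppose that $H$ is smooth. Then $\mu_f^\varepsilon\to\mu_H$ weakly in each of the following cases:*

1. *the noise is aligned and $f\in C^{2,\gamma}$ for some $\gamma>1/3$;*
2. *the noise is isotropic.*

### 3.3 Failure at the Critical Exponent

**Theorem 3.3** (Sharpness). *Let $f_0$ be a smooth loss with Hessian field $H$, and let the noise be aligned or misaligned. Let $\mathcal F$ be the set of admissible losses that have Hessian field $H$, are $C^\infty$ off $\mathcal M$, and equal $f_0$ outside a prescribed neighborhood of $\mathcal M$.*

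1. *There are $f\in\mathcal F$, arbitrarily close to $f_0$ in $C^{2,\gamma_*}$, for which $\mu_f^\varepsilon$ does not converge.*
2. *Given $h_1,\dots,h_N\in C_c^\infty(\Omega)$, there is $f\in\mathcal F\cap C^{2,\gamma_*}$ for which all the normalized measures $e^{h_i}\mu_H$ are limit points of $\mu_f^\varepsilon$.*
3. *There is $f\in\mathcal F\cap\bigcap_{\gamma<\gamma_*}C^{2,\gamma}$ for which every probability measure on $\overline\Omega$ is a limit point.*
4. *If the noise is misaligned and $1/2<\gamma<1$, there is $f\in\mathcal F\cap C^{2,\gamma}$ with $\limsup_{\varepsilon\to0}\varepsilon^{1/2-\gamma}\,\mathcal W_1(\mu_f^\varepsilon,\mu_H)>0$.*

All these losses share the volume element $d\mathcal M$ and the matrix $S$. The explicit factors of (2) are therefore unchanged, and it is the redistribution described by $c_0$ that becomes unstable.

The theorem also bears on smooth losses. Each counterexample is a sum of smooth ripples, and a single ripple produces the effect at a given stepsize. Hence convergence is not uniform over smooth losses that are bounded in $C^{2,\gamma_*}$.

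### 3.4 The Discrete Algorithm

**Corollary 3.1.** *Consider $x_{j+1}=x_j-\varepsilon(\nabla f(x_j)+\zeta_j)$. Suppose that the conditional law of $\zeta_j$ depends only on $x_j$, is centered, is supported in a fixed ball, and has covariance $2D(x_j)$. Then Theorem 3.3 holds with $\mu_f^\varepsilon$ replaced by any stationary laws of this chain.*

### 3.5 The Circle as an Example

Take $f_0(x)=(\sqrt{1+|x|^2}-\sqrt2)^2$ on $\mathbb R^2$. The minimizers form the unit circle and $H=xx^\intercal$, so all minima are equally sharp.

For $D=I$, every admissible loss with this Hessian field selects the uniform measure. If $D=I+xx^\intercal$ near the circle, this is guaranteed in $C^{2,\gamma}$ exactly when $\gamma>1/3$. For the constant matrix $D=\operatorname{diag}(1,2)$, selection of $\mu_H$ is guaranteed exactly when $\gamma>1/2$. In the last two cases $\overline\Omega=\mathcal M$, so the stationary measures of one $C^2$ loss can accumulate at every probability measure on the circle.

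## 4 Discussion: A Ratchet Picture

The exponents have a heuristic explanation. The process stays within about $\delta=\sqrt\varepsilon$ of $\mathcal M$. On that scale, a $C^{2,\gamma}$ loss can carry ripples of height $a\varepsilon$, where $a=\delta^\gamma$. If they drive a current at order $a^m$, the resulting velocity is $\delta a^m$. The drift in (3) has velocity $\delta^2$, and the two balance at $\gamma=1/m$.

**Misaligned noise.** The linearized dynamics already violates detailed balance. A ripple converts this into transport at order $m=2$.

**Aligned noise.** The linearized dynamics is reversible, and the quadratic term cancels. The ripple couples directions with different temperatures, which gives $m=3$.

**Isotropic noise.** The local dynamics remains reversible after the ripple is added, so no current appears.

Thus perturbations of height $\varepsilon^{5/4}$ or $\varepsilon^{7/6}$ can change the selected measure, although they are asymptotically invisible in $e^{-f/\varepsilon}$.

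## 5 Conclusion

The smoothness needed for the Hessian to govern minima selection is $2$, $7/3$ or $5/2$, according to whether the noise is isotropic, aligned or misaligned. These values do not depend on the dimension or on the geometry of $\mathcal M$. Our convergence theorems concern the diffusion, and Theorem 3.2 assumes a smooth Hessian field. We have not extended them to the discrete chain, or to rough Hessian fields with $\gamma\le1/2$.

## References

Zvonkin, A. K. (1974). "A transformation of the phase space of a diffusion process that removes the drift". *Math. USSR Sbornik* 22.

Bensoussan, A., J.-L. Lions, and G. Papanicolaou (1978). *Asymptotic Analysis for Periodic Structures*. North-Holland.

Hwang, C.-R. (1980). "Laplace's method revisited: weak convergence of probability measures". *Ann. Probab.* 8.

Katzenberger, G. S. (1991). "Solutions of a stochastic differential equation forced onto a manifold by a large drift". *Ann. Probab.* 19.

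Bogachev, V. I., N. V. Krylov, and M. Röckner (1996). "Regularity of invariant measures: the case of non-constant diffusion part". *J. Funct. Anal.* 138.

Gilbarg, D. and N. S. Trudinger (2001). *Elliptic Partial Differential Equations of Second Order*. Springer.

Kwon, C., P. Ao, and D. J. Thouless (2005). "Structure of stochastic dynamics near fixed points". *PNAS* 102.

van Enter, A. C. D. and W. M. Ruszel (2007). "Chaotic temperature dependence at zero temperature". arXiv:math-ph/0609024.

Bahouri, H., J.-Y. Chemin, and R. Danchin (2011). *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer.

Coronel, D. and J. Rivera-Letelier (2015). "Sensitive dependence of Gibbs measures at low temperatures". arXiv:1411.3309.

Ryabov, A. et al. (2016). "Transport coefficients for a confined Brownian ratchet operating between two heat reservoirs". arXiv:1606.01574.

Flandoli, F., E. Issoglio, and F. Russo (2017). "Multidimensional stochastic differential equations with distributional drift". *Trans. AMS* 369.

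Li, Z., T. Wang, and S. Arora (2022). "What happens after SGD reaches zero loss? A mathematical framework". *ICLR*.

Kremp, H. and N. Perkowski (2023). "Rough weak solutions for singular Lévy SDEs". arXiv:2309.15460.

Shalova, A., A. Schlichting, and M. Peletier (2024). "Singular-limit analysis of gradient descent with noise injection". arXiv:2404.12293.

Ben Nejma, A. (2025). "Polyak–Łojasiewicz inequality is essentially no more general than strong convexity for $C^2$ functions". Preprint.

Larsson, M. (2026). "Langevin dynamics along the zero set of real-analytic potentials". arXiv:2608.09840.

Li, X., Z. Shen, Y.-P. Hsieh, and N. He. "Minima selection in stochastic optimization: a long-time, small-stepsize perspective". Preprint.

## A Auxiliary Results on the Stationary Measure and the Local Dynamics

Throughout, $\delta=\sqrt\varepsilon$ is small, $\mu=\mu_f^\varepsilon=p\,dx$, and $L=\varepsilon D:\nabla^2-\nabla f\cdot\nabla$. The symbol $O^*(s)$ denotes a function bounded by $Cs(1+\varrho/\delta)^C$. By Lemma A.1, its $L^2(\mu)$ norm is $O(s)$.

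Functions on $\mathcal M$ are extended to the tube by composition with $\pi$. Functions on the tube are multiplied by a fixed cutoff equal to one near $\mathcal M$. For functions bounded by a power of $1/\delta$, this causes exponentially small errors, which we omit.

Put $r=x-\pi(x)$. For a symmetric field $B=\Pi B\Pi$ on $\mathcal M$, let $q_B=\frac12r^\intercal Br$. Then $\nabla q_B=Br+t_B$, where $t_B$ is tangent at $\pi(x)$. For functions $\varphi$ on $\mathcal M$,

$$|t_B|\le C\varrho^2|\nabla B|,\qquad t_B\cdot\nabla\varphi=\tfrac12r^\intercal(\partial_{\nabla_{\mathcal M}\varphi}B)r+O(\varrho^3|\nabla B||\nabla\varphi|). \tag{4}$$

We also use charts $(u,r)$, where $u$ is a coordinate on $\mathcal M$ with metric $g(u)$, and $r$ is written in an orthonormal normal frame.

### A.1 Concentration

**Lemma A.1.** *There is a unique stationary measure, and $\int e^{c\varrho^2/\varepsilon}d\mu\le C$. The constants $c,C>0$ depend on $f$ only through $K$ and $f|_{\mathcal O}$.*

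*Proof.* Let $\phi\ge0$ be smooth and positive exactly on $(-\infty,0)$. Let $0\le\chi\le1$ be smooth, with $\chi=1$ near $0$, $\chi=0$ on $[\sigma,\infty)$, and $|s\chi'(s)|\le\sigma$. Set $G=f$ outside $\mathcal O$, and

$$G=f-\tfrac M2\,\chi(|\nabla f|)\,\nabla f^\intercal\phi(\nabla^2f)\nabla f\quad\text{in }\mathcal O.$$

The critical points in $\mathcal O$ form a compact set, on which $\nabla^2G=\nabla^2f-M(\nabla^2f)^2\phi(\nabla^2f)$. Fix $M$ so that $D:\nabla^2G\le-1$ there. In $\mathcal O$,

$$\nabla G=\big(I-M\chi\,\nabla^2f\,\phi(\nabla^2f)\big)\nabla f+O(M\sigma|\nabla f|),$$

and the matrix in parentheses is at least $I$. For small $\sigma$ we therefore have $G\ge f/2$, $|\nabla G|\le C|\nabla f|$ and $\nabla G\cdot\nabla f\ge|\nabla f|^2/2$.

For small $c$, the function $Z=e^{cG/\varepsilon}$ then satisfies

$$LZ\le cZ\big(D:\nabla^2G-|\nabla f|^2/(4\varepsilon)\big).$$

The last factor is at most $-1/2$ outside $\{\varrho\le C\delta\}$, and $Z$ is bounded on that set. Hence $LZ\le C-cZ/2$. The Lyapunov criterion and ellipticity give the claim. □

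### A.2 A Fisher Information Estimate

The density $p$ is positive and $C^1$ by elliptic regularity. Bogachev, Krylov, and Röckner (1996) prove that $\nabla\log p\in L^2(\mu)$ when the diffusion matrix is bounded, Lipschitz and uniformly elliptic and the drift is in $L^2(\mu)$. The next lemma combines their energy argument with the antisymmetric decomposition of Kwon, Ao, and Thouless (2005). Divergences of matrices are taken row by row.

**Lemma A.2.** *Let $V$ be a function and $Q$ an antisymmetric matrix field, both in $C_c^1$. Set*

$$\eta=\nabla\log p+\nabla V/\varepsilon,\qquad R=\nabla f-(D+Q)\nabla V+\varepsilon\operatorname{div}(D+Q).$$

*Then $\|\eta\|_{L^2(\mu)}\le C\varepsilon^{-1}\|R\|_{L^2(\mu)}$, where $C$ depends only on $D$.*

*Proof.* Since $\operatorname{div}\operatorname{div}(Qp)=0$, stationarity reads $\operatorname{div}\big(p(\varepsilon(D+Q)\eta+R)\big)=0$. Test this against a spatial cutoff times a bounded truncation of $\log p+V/\varepsilon$. Remove the cutoff and then the truncation, using $\eta,R\in L^2(\mu)$. This gives $\varepsilon\int\eta^\intercal D\eta\,d\mu=-\int R\cdot\eta\,d\mu$. □

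Now let $f\in C^{2,\gamma}$ with $0<\gamma<1$, and put $a=\delta^\gamma$. Let $H_\ell$ be a mollification of $H$ at scale $\ell$, multiplied on both sides by $\Pi$. Take $\tilde H=H_\ell$ with $\ell\in[\delta/2,\delta]$, or take $\tilde H=H$ if $H$ is smooth. Let $\tilde\Sigma,\tilde S$ be the associated matrices, and put $w=f-q_{\tilde H}$. Then

$$|\nabla^j\tilde H|\le Ca\delta^{-j}\ \ (j=1,2),\qquad\nabla^jw=O^*(a\delta^{2-j})\ \ (j=0,1,2). \tag{5}$$

Indeed, $\nabla^2f$ and $\nabla^2q_{\tilde H}$ both equal $H+O^*(a)$, and $w$ and $\nabla w$ vanish on $\mathcal M$.

**Lemma A.3.** *Let $G=O^*(s)$ be a $C^1$ function whose support in $u$ lies in a fixed compact subset of a chart. Then*

$$\Big|\int\partial_uG\,d\mu\Big|+\Big|\int\big(\partial_rG-G\,\tilde Sr/\varepsilon\big)d\mu\Big|\le Csa/\delta.$$

*Proof.* Apply Lemma A.2 with $V=q_{\tilde S}$ and

$$Q=\tfrac12(\tilde H\tilde\Sigma-\tilde\Sigma\tilde H)+\Pi D-D\Pi,$$

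evaluated at $\pi(x)$. On $\mathcal M$ we have $(D+Q)\Pi=\tilde H\tilde\Sigma$, so $(D+Q)\tilde S=\tilde H$. By (4) and (5), $R=O^*(a\delta)$ and $t_{\tilde S}=O^*(a\delta)$. Therefore

$$\|\nabla\log p+\tilde Sr/\varepsilon\|_{L^2(\mu)}\le Ca/\delta.$$

Now integrate by parts in the chart. The Jacobian contributes $O(s)$, and so does the term $\partial_ux\cdot\tilde Sr/\varepsilon=O^*(1)$. □

### A.3 The Frozen Dynamics

In this subsection $H$ is smooth, and $H,\Sigma,S$ are written in the normal frame. Let $A(u)$ be the diffusion tensor $D$ in the coordinates $(u,r)$ at $r=0$. For $\xi=(y,z)\in\mathbb R^n\times\mathbb R^{d-n}$, define

$$\mathcal L=A(u):\nabla_\xi^2-H(u)z\cdot\nabla_z,\qquad\Gamma(F,G)=g^{-1}\nabla_yF\cdot\nabla_yG+\nabla_zF\cdot\nabla_zG.$$

For functions of $(u,\xi)$, the symbol $\nabla$ means $\nabla_\xi$, and $O^*(s)$ means a bound $Cs(1+|z|)^C$. Write $\Psi^\delta(u,r)=\Psi(u,u/\delta,r/\delta)$.

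**Lemma A.4.** *Let $\Psi$ be $C^2$ and compactly supported in $u$. Over its support, suppose that $\nabla_xf=\nabla_x(q_H+\varepsilon W^\delta)+O^*(\varepsilon)$, where $\nabla W,\partial_uW=O^*(a)$ and $\delta\le a\le1$. If*

$$\nabla\Psi,\ \nabla^2\Psi,\ \partial_u\nabla\Psi=O^*(s_1),\qquad\Psi,\ \partial_u\Psi,\ \partial_u^2\Psi=O^*(s_2),$$

*then $\int(\mathcal L\Psi-\Gamma(W,\Psi))^\delta d\mu=O(\delta s_1+a\delta s_2)$.*

*Proof.* In the chart, the diffusion tensor is $A+O^*(\delta)$ and the inverse metric is $\operatorname{diag}(g^{-1},I)+O^*(\delta)$. The drift not coming from $W$ is $(0,-Hr)+O^*(\varepsilon)$. The chain rule thus gives

$$L\Psi^\delta=(\mathcal L\Psi-\Gamma(W,\Psi))^\delta+O^*(\delta s_1+\delta^2s_2+a\delta s_2).$$

Integrate against $\mu$. □

Let $P_t=e^{t\mathcal L}$ and $\hat H=\operatorname{diag}(0,H)$, so that $\nabla P_t=e^{-t\hat H}P_t\nabla$.

**Lemma A.5.** *If $G(\xi)=O^*(1)$ is measurable, then for all $\alpha,i,j$ and uniformly in $t>0$,*

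$$\partial_u^\alpha\nabla_y^i\nabla_z^jP_tG=O^*\big(t^{-(i+j)/2}e^{-cjt}\big).$$

*Proof.* The kernel is Gaussian, with mean $e^{-t\hat H}\xi$ and covariance $2\int_0^te^{-s\hat H}Ae^{-s\hat H}ds$. Divide the integration variables by $\sqrt t$ in $y$ and by $\sqrt{t\wedge1}$ in $z$. The new covariance is uniformly positive definite and bounded with all its $u$-derivatives. The new mean is $(y/\sqrt t,\,e^{-tH}z/\sqrt{t\wedge1})$, whose $u$-derivatives are $O(|z|)$. Differentiating the kernel gives the bound. □

The next identity is the cancellation behind the exponent $1/3$. Write $\operatorname{div}_SY=\operatorname{div}_\xi Y-Sz\cdot Y^z$, and $\partial_X=X\cdot\nabla_y$ for $X\in\mathbb R^n$.

**Lemma A.6.** *Suppose that $DH=HD$ at $u$. For $\psi\in C^3$, put $v=(g^{-1/2}\nabla_y\psi,\nabla_z\psi)$. Then $\Gamma(\mathcal L\psi,\partial_X\psi)=\operatorname{div}_SY$, where*

$$Y=\sum_i(\partial_Xv_i)A\nabla v_i-\tfrac12\Big(\sum_iA\nabla v_i\cdot\nabla v_i+H\nabla_z\psi\cdot\nabla_z\psi\Big)(X,0).$$

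*Proof.* Here $A$ is block diagonal and $A^{zz}S=H$, so $\mathcal L=\operatorname{div}_S(A\nabla\,\cdot\,)$. From $\nabla\mathcal L\psi=\mathcal L\nabla\psi-\hat H\nabla\psi$ we get

$$\Gamma(\mathcal L\psi,\partial_X\psi)=\sum_i\mathcal Lv_i\,\partial_Xv_i-\tfrac12\partial_X(H\nabla_z\psi\cdot\nabla_z\psi).$$

Finally, $\mathcal Lv_i\,\partial_Xv_i=\operatorname{div}_S(\partial_Xv_i\,A\nabla v_i)-\frac12\partial_X(A\nabla v_i\cdot\nabla v_i)$. □

## B Proofs for Section 3

### B.1 Two Balance Relations

**Lemma B.1.** *Let $\varphi\in C^\infty(\mathcal M)$. In the setting of (5), if $|\nabla\varphi|\le C$ and $|\nabla^2\varphi|\le Ca/\delta$, then*

$$\int\mathcal G_{\tilde H}\varphi\,d\mu=O(a^2/\delta). \tag{6}$$

*If $H$ is smooth, $\varphi$ is fixed, and $w=f-q_H$, then for any admissible $f$,*

$$\int\mathcal G_H\varphi\,d\mu=\frac1\varepsilon\int\nabla w\cdot\nabla\varphi\,d\mu+O\Big(\delta+\frac1\varepsilon\int\varrho|\nabla w|\,d\mu\Big). \tag{7}$$

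*Proof.* Let $B=\Pi B\Pi$ solve $\tilde HB+B\tilde H=-\Pi(\partial_{\nabla_{\mathcal M}\varphi}\tilde H)\Pi$, and put $F=\varphi+q_B$. On $\mathcal M$,

$$D:B=\tfrac12\operatorname{Tr}\big((\tilde H\tilde\Sigma+\tilde\Sigma\tilde H)B\big)=-\tfrac12\operatorname{Tr}(\tilde\Sigma\,\partial_{\nabla_{\mathcal M}\varphi}\tilde H),$$

so $D:\nabla^2F=\mathcal G_{\tilde H}\varphi$ there. Separating tangent and normal vectors gives

$$\nabla f\cdot\nabla F=\big(\tilde Hr\cdot Br+t_{\tilde H}\cdot\nabla\varphi\big)+t_{\tilde H}\cdot t_B+\nabla w\cdot\nabla q_B+\nabla w\cdot\nabla\varphi. \tag{8}$$

By (4) and the equation for $B$, the bracket is $O(\varrho^3|\nabla\tilde H|)$. When $\tilde H=H$ and $\varphi$ are fixed and smooth, $\nabla q_B=O(\varrho)$, and $\int LF\,d\mu=0$ gives (7).

For (6), we have $|B|\le Ca/\delta$ and $|\nabla B|\le Ca/\delta^2$, so $\nabla q_B=O^*(a)$. The first three terms of (8) are then $O^*(a^2\delta)$. Multiply by an element $\chi(u)$ of a partition of unity. In its chart,

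$$\varepsilon^{-1}\chi\,\nabla w\cdot\nabla\varphi=\partial_u\cdot\big(\varepsilon^{-1}\chi w\,g^{-1}\partial_u\varphi\big)+O^*(a^2/\delta).$$

The differentiated quantity is $O^*(a)$, so the integral is $O(a^2/\delta)$ by Lemma A.3.

Likewise, each second-order term of $\chi D:\nabla^2q_B$ containing a $u$-derivative has the form $\partial_uG+O^*(a)$ with $G=O^*(a)$. It therefore integrates to $O(a^2/\delta)$. The remaining terms of $\chi D:\nabla^2F$ sum to $\chi\mathcal G_{\tilde H}\varphi+O^*(a)$. Since $a\le a^2/\delta$, this proves (6). □

### B.2 Proof of Theorem 3.1

Write $\mathcal G_{H_\ell}=\mathcal G^0+\beta\cdot\nabla$, where $\mathcal G^0$ is the first term of (3). Let $\|\cdot\|_s$ be the norm of the Hölder–Besov space $B^s_{\infty,\infty}(\mathcal M)$. We use three standard facts.

- The product estimate $\|vv'\|_{-t}\le C\|v\|_s\|v'\|_{-t}$ holds for $s>t>0$ (Bahouri, Chemin, and Danchin 2011, Theorems 2.82 and 2.85).
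- The smooth elliptic operator $\mathcal G^0$ satisfies the Schauder estimate $\|\varphi\|_{s+2}+\lambda\|\varphi\|_s\le C\|(\lambda-\mathcal G^0)\varphi\|_s$ for large $\lambda$.
- If $\mathcal G$ is uniformly elliptic with bounded coefficients and $\varphi\ge0$, then $\sup\varphi\le C(\inf\varphi+\|\mathcal G\varphi\|_\infty)$ on interior balls (Gilbarg and Trudinger 2001, Theorems 9.20 and 9.22).

*Step 1: estimates uniform in $\ell$.* Since $\gamma>1/2$, the product estimate gives $\|\beta\|_{\gamma-1}\le C$ and $\|\beta\cdot\nabla\varphi\|_{\gamma-1}\le C\|\varphi\|_{3/2}$. As $3/2<1+\gamma$, interpolation absorbs this term. For large $\lambda$ we obtain

$$\|\varphi\|_{1+\gamma}+\lambda\|\varphi\|_{\gamma-1}\le C\|(\lambda-\mathcal G_{H_\ell})\varphi\|_{\gamma-1}. \tag{9}$$

Following Zvonkin (1974), let $\iota:\mathcal M\to\mathbb R^d$ be the inclusion and solve $(\lambda-\mathcal G_{H_\ell})v=\mathcal G_{H_\ell}\iota$. By (9) and interpolation, $\|v\|_{C^1}$ is small for a fixed large $\lambda$. The projections of $\iota+v$ onto tangent spaces are then uniformly bi-Lipschitz charts of a fixed size.

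Since $\mathcal G_{H_\ell}(\iota+v)=\lambda v$, the operator has bounded, uniformly elliptic coefficients in these charts. Chaining the Harnack inequality gives $\|\varphi\|_\infty\le C\|\mathcal G_{H_\ell}\varphi\|_\infty$ when $\min\varphi=0$. By (9), the same bound holds for $\|\varphi\|_{1+\gamma}$.

*Step 2: comparison.* Let $h$ be smooth and 1-Lipschitz, and let $\ell\in[\delta/2,\delta]$. Solve

$$\mathcal G_{H_\ell}\varphi=h-\int h\,d\mu_{H_\ell},\qquad\min\varphi=0.$$

Step 1 gives $\|\varphi\|_{1+\gamma}\le C$. Since $\|\beta\|_\gamma\le C/\delta$, the Schauder estimate gives $\|\varphi\|_{2+\gamma}\le C/\delta$. By interpolation, $|\nabla^2\varphi|\le C\delta^{\gamma-1}$. So (6) applies, and with $\int\varrho\,d\mu\le C\delta$ it yields

$$\mathcal W_1(\mu_f^\varepsilon,\mu_{H_\ell})\le C\delta^{2\gamma-1}\qquad(\delta/2\le\ell\le\delta).$$

In particular, $\mathcal W_1(\mu_{H_\ell},\mu_{H_\delta})\le C\delta^{2\gamma-1}$ in this range. Summing over dyadic scales shows that $\mu_{H_\delta}$ converges at this rate. Its limit depends only on $H$ and $D|_{\mathcal M}$. For smooth $H$, the limit is invariant for $\mathcal G_H$, because $H_\ell\to H$ in $C^1$. □

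### B.3 Proof of Theorem 3.2

Let $w=f-q_H$ and fix $\varphi\in C^\infty(\mathcal M)$. Since $\nabla w=o(\varrho)$, the error in (7) tends to zero. By concentration and the uniqueness of $\mu_H$, it suffices to show that $\varepsilon^{-1}\int\nabla w\cdot\nabla\varphi\,d\mu\to0$.

*Aligned noise.* We may assume $\gamma<1$. Let $\chi(u)$ belong to a partition of unity, and put $X=\chi g^{-1}\partial_u\varphi$. Cut $w$ off in the chart, away from the region of integration, and set $W(y,z)=\varepsilon^{-1}w(\delta y,\delta z)$. By (5), $\nabla^jW=O^*(a)$ for $j\le2$, and

$$\varepsilon^{-1}\chi\,\nabla w\cdot\nabla\varphi=\delta^{-1}(\partial_XW)^\delta+O^*(a).$$

We must therefore show that $\int(\partial_XW)^\delta d\mu=o(\delta)$.

Put $T=\delta^{-4/3}$, $\Lambda=\log(1/\delta)$ and $\psi=-\int_0^TP_tW\,dt$. Then $\mathcal L\psi=W-P_TW$. Apply Lemma A.5, moving up to two derivatives onto $W$ when $t\le1$. This gives

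$$\nabla\psi=O^*(a\delta^{-2/3}),\qquad\nabla^2\psi=O^*(a\Lambda),\qquad\nabla_z\psi,\ \nabla^3\psi=O^*(a),\qquad\nabla P_TW=O^*(a\delta^{2/3}),$$

with the same bounds for all $u$-derivatives. Lemma A.4 with $\Psi=\partial_X\psi$ now yields

$$\int(\partial_XW)^\delta d\mu=\int\Gamma(\mathcal L\psi,\partial_X\psi)^\delta d\mu+O\big(a\delta\Lambda+a^2\delta^{1/3}+a\delta^{2/3}\big).$$

By Lemma A.6, the integrand on the right is $(\operatorname{div}_SY)^\delta$, with $Y,\partial_uY=O^*(a^2\Lambda^2)$. Lemma A.3, applied to the components of $\delta Y^\delta$, bounds its integral by $Ca^3\Lambda^2$. All four errors are $o(\delta)$ when $\gamma>1/3$.

*Isotropic noise.* Put $\vartheta=\operatorname{Tr}D/d$, so that $D=\vartheta I+O(\varrho)$. In Lemma A.2 take $V=f/\vartheta$ and $Q=0$. Then $R=O^*(\varepsilon)$, so $\|\eta\|_{L^2(\mu)}\le C$.

Let $W=w/(\varepsilon\vartheta)$, and let $X$ be $\vartheta\nabla\varphi$ cut off to a thin fixed tube. Since $w=o(\varrho^2)$, Lemma A.1 shows that $W$ and $e^W-1$ tend to zero in $L^2(\mu)$ on this tube. Expanding $\int\operatorname{div}\big(p(e^W-1)X\big)dx=0$ gives

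$$\int X\cdot\nabla W\,d\mu=-\int(e^W-1)\Big(\operatorname{div}X+X\cdot\eta-\varepsilon^{-1}X\cdot\nabla(q_H/\vartheta)\Big)d\mu.$$

The last factor is bounded in $L^2(\mu)$ by (4), so both sides tend to zero. Finally, $\varepsilon^{-1}\nabla w\cdot\nabla\varphi=X\cdot\nabla W+O(|W|)$ near $\mathcal M$. □

### B.4 Ripples That Produce a Drift

Set $m=1/\gamma_*\in\{2,3\}$. We use the corrector method of periodic homogenization (Bensoussan, Lions, and Papanicolaou 1978).

Fix a chart and $k\in\mathbb R^n\setminus\{0\}$, and put $\theta=k\cdot y$. Consider trigonometric polynomials in $\theta$ whose coefficients are smooth in $(u,z)$, with all derivatives of polynomial growth. Let $\langle\cdot\rangle$ denote the average over uniform $\theta$ and $z\sim N(0,\Sigma(u))$. The operator

$$\mathcal RG=-\int_0^\infty\big(P_tG-\langle G\rangle\big)dt$$

preserves this class. Indeed, Lemma A.5 with arbitrary $i$ makes nonzero modes decay faster than any power of $t$. With $j=1$, it makes the centered zero mode decay exponentially. The operator $\mathcal R$ commutes with $\partial_\theta$, and $\mathcal L\mathcal RG=\mathcal R\mathcal LG=G-\langle G\rangle$.

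For a profile $U(\theta,z)$ in this class, define

$$G_1=\partial_\theta U,\qquad G_{j+1}=\Gamma(U,\mathcal RG_j),\qquad\omega_j(u)=\langle G_j\rangle.$$

**Lemma B.2.** *We have $\omega_j\equiv0$ for $j<m$. For each $u_0\in\Omega$ and a dense set of $k$, there are profiles, compactly supported in $\{z\ne0\}$, for which $\omega_m(u_0)$ is nonzero and of either sign.*

*Proof.* Clearly $\omega_1=0$. For aligned noise, apply Lemma A.6 with $\psi=\mathcal RU$ and $k\cdot X=1$. It gives $G_2=\operatorname{div}_SY$, so $\omega_2=0$.

Now work at $u_0$. Put $\tau=k^\intercal A^{yy}k$, $\kappa=k^\intercal g^{-1}k$ and $v=A^{zy}k$. Then

$$\mathcal L=\tau\partial_\theta^2+2v\cdot\nabla_z\partial_\theta+A^{zz}:\nabla_z^2-Hz\cdot\nabla_z,\qquad\Gamma(F,G)=\kappa\,\partial_\theta F\,\partial_\theta G+\nabla_zF\cdot\nabla_zG.$$

The reflection $(\theta,z)\mapsto(-\theta,-z)$ preserves $\mathcal L$ and $\Gamma$ and reverses $\partial_\theta$. Reflecting $U$ thus reverses $\omega_m$, and it suffices to make $\omega_m\ne0$. Note that $\omega_2=\langle\Gamma(\mathcal L\psi,\partial_\theta\psi)\rangle$ when $U=\mathcal L\psi$.

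*Misaligned noise with $A^{zy}\ne0$.* Take $k$ with $v\ne0$, and let $\psi=\phi(z)\cos\theta$. Gaussian integration by parts gives

$$\omega_2=\tfrac12\big\langle v\cdot\nabla(\kappa\phi^2+|\nabla\phi|^2)\big\rangle=\tfrac12\big\langle(v\cdot Sz)(\kappa\phi^2+|\nabla\phi|^2)\big\rangle.$$

This is positive for any nonzero $\phi\in C_c^\infty(\{v\cdot Sz>0\})$.

*Misaligned noise with $A^{zy}=0$.* Then $\Sigma H\ne H\Sigma$, since otherwise $A^{zz}=H\Sigma$ would commute with $H$. For $\psi=(v_1\cdot z)\cos\theta+(v_2\cdot z)\sin\theta$,

$$\omega_2=\tfrac\kappa2\,v_1^\intercal(\Sigma H-H\Sigma)v_2,$$

which is nonzero for suitable $v_1,v_2$.

*Aligned noise.* Since $D$ is not scalar, $A^{zz}$ has an eigenvalue $\vartheta$ with $A^{yy}\ne\vartheta g^{-1}$. Take $k$ with $\tau\ne\kappa\vartheta$. Choose a corresponding eigenvector that is also an eigenvector of $H$, with eigenvalue $h$. Let $s$ be the coordinate along it, scaled to unit variance. Put

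$$E=s\cos\theta,\qquad F_0=\sin2\theta,\qquad F_2=(s^2-1)\sin2\theta,\qquad U=E+F_0+F_2.$$

The three summands are eigenfunctions both of $-\mathcal L$ and of the nonnegative operator with Dirichlet form $\langle\Gamma(\cdot,\cdot)\rangle$. The respective eigenvalues are

$$\lambda=\tau+h,\quad\sigma=\kappa+h/\vartheta\quad\text{for }E,\qquad\lambda_l=4\tau+lh,\quad\sigma_l=4\kappa+lh/\vartheta\quad\text{for }F_l.$$

For such eigenfunctions, $2\langle e\,\Gamma(e',e'')\rangle=(\sigma_{e'}+\sigma_{e''}-\sigma_e)\langle ee'e''\rangle$. As $\mathcal L$ is self-adjoint,

$$\omega_3=\sum_{e,e',e''\in\{E,F_0,F_2\}}\frac{\sigma_e(\sigma_{e'}+\sigma_{e''}-\sigma_e)}{2\lambda_e\lambda_{e''}}\,\langle e\,e'\,\partial_\theta e''\rangle.$$

Only triples with two copies of $E$ survive the average in $\theta$. Put $I_l=\langle E^2\partial_\theta F_l\rangle$, so that $I_0=1/2$, $I_2=1$ and $\langle F_lE\,\partial_\theta E\rangle=-I_l/2$. Summing over the three positions of $F_l$ gives

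$$\omega_3=\sum_{l=0,2}\frac{I_l\sigma_l}{4\lambda}\Big(\frac{\sigma_l}{\lambda_l}-\frac\sigma\lambda\Big)=\Big(\kappa-\frac\tau\vartheta\Big)\sum_{l=0,2}\frac{(4-l)\,h\,I_l\,\sigma_l}{4\lambda^2\lambda_l}\ne0.$$

*Compact support.* All the profiles above vanish at $z=0$. Multiply them by cutoffs that are compactly supported in $\{z\ne0\}$, exhaust that set, and have gradients bounded by $C/|z|$. The profiles and their gradients then converge almost everywhere under a common polynomial bound. By Lemma A.5, $\nabla\mathcal R$ preserves this kind of convergence on trigonometric polynomials of bounded degree. Hence $\omega_2$ and $\omega_3$ converge. □

A *ripple* is a finite sum

$$w_\delta=\varepsilon a\sum_i\chi_i(u)\,U_i(k_i\cdot u/\delta,\,r/\delta),\qquad a=\delta^\gamma,\quad0<\gamma<1.$$

Here the $U_i$ are profiles compactly supported in $\{z\ne0\}$, and the smooth functions $\chi_i$ have disjoint compact supports in their charts. The ripple is supported in $\{\delta/C\le\varrho\le C\delta\}$. Interpolating between its second and third derivatives gives

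$$[\nabla^2w_\delta]_{\gamma'}\le\big(C\max_i\|\chi_i\|_\infty+o(1)\big)\,\delta^{\gamma-\gamma'}\qquad(0<\gamma'\le\gamma), \tag{10}$$

with $C$ independent of the $\chi_i$. Also $\|w_\delta\|_{C^2}\to0$. The *drift* of the ripple is the tangent field

$$b=\sum_i\chi_i^m\,b_i,\qquad b_i=-\omega_m[U_i]\;g^{-1}k_i\cdot\partial_u.$$

**Proposition B.1.** *Let $f_1$ be a smooth loss with Hessian field $H$. Let $f=f_1+w_\delta+e$ be admissible, with $K$ and $f|_{\mathcal O}$ fixed and $\|\nabla e\|_\infty\le\delta^3$. Then for every smooth $\varphi$, uniformly in $e$,*

$$\int\Big(\mathcal G_H\varphi+\frac{a^m}\delta\,b\cdot\nabla\varphi\Big)d\mu=O\big(a+a^{m+1}/\delta\big). \tag{11}$$

*Proof.* The smooth function $f_1-q_H$ vanishes to third order on $\mathcal M$, so $\nabla(f_1-q_H)\cdot\nabla\varphi=O(\varrho^3)$. Put $J_i=k_i\cdot g^{-1}\partial_u\varphi$. Then (7) becomes

$$\int\mathcal G_H\varphi\,d\mu=\delta^{-1}\sum_i\int a\chi_iJ_i\,(\partial_\theta U_i)^\delta\,d\mu+O(a).$$

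The supports are disjoint, so we may fix $i$ and drop it from the notation. Lemma A.4 with $W=a\chi U$ and $\Psi=(a\chi)^jJ\,\mathcal RG_j$ gives

$$\int(a\chi)^jJ\,(G_j^\delta-\omega_j)\,d\mu=\int(a\chi)^{j+1}J\,G_{j+1}^\delta\,d\mu+O(a\delta).$$

Sum over $j=1,\dots,m$ and use $\omega_j=0$ for $j<m$. □

### B.5 Proof of Theorem 3.3

Let $\nu[b]$ be the invariant probability measure of $\mathcal G_H+b\cdot\nabla$. For $\gamma=\gamma_*$ we have $a^m=\delta$. Proposition B.1 and Lemma A.1 then give $\mathcal W_1(\mu,\nu[b])\to0$, uniformly in $e$.

*Step 1: prescribing the measure.* Write the adjoint of $\mathcal G_H$ as $\rho\mapsto\operatorname{div}_{\mathcal M}\mathsf J(\rho)$, where $\mathsf J(\rho)=\mathsf a\nabla\rho-\mathsf v\rho$ has smooth coefficients and $\mathsf a>0$. Let $\rho_0$ be the density of $\mu_H$. For $h\in C_c^\infty(\Omega)$, set

$$b_h=\frac{\mathsf J(e^h\rho_0)-\mathsf J(\rho_0)}{e^h\rho_0}.$$

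This field is supported in $\operatorname{supp}h$, and $\nu[b_h]\propto e^h\mu_H$.

*Step 2: approximating the drift.* By Lemma B.2, finitely many of the fields $b_i$ positively span the tangent space near any given point of $\Omega$. A partition of unity gives $b_h=\sum_{i=1}^N\alpha_ib_i$ with $0\le\alpha_i\le C\|b_h\|_\infty$. The list of fields and the constant depend on $h$ only through its support.

Divide $\mathcal M$ into small cells, and each cell into $N$ parts of equal volume. Let $\chi_i$ be a smooth $L^1$ approximation of $(N\alpha_i)^{1/m}$ on the union of the $i$-th parts, supported in their interiors. As the cells shrink, the resulting ripple drifts stay bounded and converge weak-$*$ to $b_h$. Moreover, $\|\chi_i\|_\infty\le C\|b_h\|_\infty^{1/m}$.

The corresponding invariant measures converge to $\nu[b_h]$. Indeed, testing their equations with $\log\rho$ bounds $\int|\nabla\rho|^2/\rho$. The densities are therefore precompact in $L^1$, which allows passage to the limit in the equation.

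*Step 3: superposing scales.* Given a sequence $h_j\in C_c^\infty(\Omega)$, choose ripples with $\gamma=\gamma_*$ whose drifts $b^{(j)}$ satisfy $\mathcal W_1(\nu[b^{(j)}],\nu[b_{h_j}])\le1/j$. Let $w^{(j)}$ be the $j$-th ripple at scale $\delta_j$. Choose $\delta_j\downarrow0$ inductively so that:

- the supports are disjoint, avoid $\overline{\mathcal O}$, and lie in the prescribed neighborhood;
- $\|w^{(j)}\|_{C^2}\le2^{-j}/(2K)$ and, for $j\ge2$, $\|\nabla w^{(j)}\|_\infty\le2^{-j}\delta_{j-1}^3$;
- for $f_1=f_0+\sum_{i<j}w^{(i)}$, admissibility constant $2K$ and every allowed $e$, we have $\mathcal W_1(\mu,\nu[b^{(j)}])\le1/j$ at $\varepsilon=\delta_j^2$.

Then $f=f_0+\sum_jw^{(j)}$ belongs to $\mathcal F$, with constant $2K$. The tail $\sum_{i>j}w^{(i)}$ is an allowed $e$ at scale $\delta_j$. Hence

$$\mathcal W_1\big(\mu_f^{\delta_j^2},\nu[b_{h_j}]\big)\le2/j.$$

Since the supports are disjoint, $[\nabla^2(f-f_0)]_{\gamma'}\le2\sup_j[\nabla^2w^{(j)}]_{\gamma'}$ for every exponent $\gamma'$. At each stage we may decrease $\delta_j$ further to control the right side of (10).

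*Step 4: the four assertions.* For assertion 2, cycle through the given finite list. By (10) and Step 2, the seminorms of order $\gamma_*$ stay bounded.

For assertion 1, alternate between $0$ and $th$, where $h$ is nonconstant. The two limit points differ. Since $b_{th}=O(t)$, the perturbation can be taken of size $O(t^{1/m})$ in $C^{2,\gamma_*}$.

For assertion 3, take $e^h=1+t\phi$ with $0\le\phi\in C_c^\infty(\Omega)$ and $t$ large. The measures $\nu[b_h]$ approximate every probability measure on $\overline\Omega$, so one sequence $h_j$ makes all of these limit points. Choose $\gamma_j\uparrow\gamma_*$ and use (10) to impose $\|w^{(j)}\|_{C^{2,\gamma_j}}\le2^{-j}$.

For assertion 4, use one ripple with exponent $\gamma\in(1/2,1)$ and a single term, such that $\omega_2>0$ on $\operatorname{supp}\chi$. Take $\varphi=k\cdot u$ on that support. Equation (11) shows first that $\mu\to\mu_H$, and then that

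$$\delta^{1-2\gamma}\int\mathcal G_H\varphi\,d\mu\longrightarrow\int\chi^2\,\omega_2\;k^\intercal g^{-1}k\,d\mu_H>0,$$

uniformly in $e$. The function $\mathcal G_H\varphi$ is Lipschitz and has zero mean under $\mu_H$. Thus $\mathcal W_1(\mu,\mu_H)\ge c\delta^{2\gamma-1}$ for small $\delta$, with $c$ independent of $f_1$. Superpose copies of this ripple as in Step 3, with this lower bound as the third condition. By (10), the sum is $C^{2,\gamma}$. □

### B.6 Proof of Corollary 3.1

The proof of Theorem 3.3 uses stationarity only through Lemma A.1, equation (7) and Lemma A.4. We check these for the transition operator $\mathsf T$ of the chain.

Take $G$ and $Z$ from Lemma A.1, and let $Y=c(G(x_1)-G(x_0))/\varepsilon$. Given $x_0$, this variable lies in an interval of length $Cc(|\nabla f|+\varepsilon)$. Taylor's formula gives

$$\mathbb EY\le c\big(\varepsilon\Theta(x_0)-|\nabla f|^2/3\big),$$

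where $\Theta\le C$ everywhere and $\Theta\le-1/2$ near the critical points in $\mathcal O$. By Hoeffding's lemma, $\log\mathbb Ee^Y\le\mathbb EY+Cc^2(|\nabla f|^2+\varepsilon^2)$. For small $c$ it follows that $\mathsf TZ\le(1-c'\varepsilon)Z+C\varepsilon$. Every stationary law therefore satisfies the moment bound of Lemma A.1.

Next, expand $\varepsilon^{-1}(\mathsf TF-F)-LF$ by Taylor's formula with a third-order remainder. For the fixed smooth test function in (7), this difference is $O^*(\varepsilon^2)$. The test functions in Proposition B.1 satisfy $\nabla_x^j\Psi^\delta=O^*(a\delta^{-j})$ for $j\le3$, so for them it is $O^*(a\delta)$. Both lie within the errors already allowed. Hence (11) holds for every stationary law, and Section B.5 applies unchanged. □
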